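# High-dimensional Subspace Clustering Behaves as a Mixed Spiked Tensor Model: Exact Noise Thresholds across the Critical Dimension $d\asymp\sqrt n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering is the task of grouping noisy points that lie near a union of linear subspaces. Soltanolkotabi, Elhamifar and Candès asked for the largest noise level that any algorithm can tolerate. We determine this level, *with its exact constant*, for $K$ random subspaces of growing dimension $d$, when the sample size $n$ and the ambient dimension $p$ are proportional. We prove that the mutual information between labels and data is that of a Gaussian model with spiked tensors of every order. At the critical dimension $d\asymp\sqrt n$, all orders contribute. For $d\ll\sqrt n$, the optimal accuracy jumps from chance to one, at $K^{1/4}$ times the threshold of principal component analysis (PCA). For $d\gtrsim\sqrt n$, we design a polynomial-time method based on the entrywise square of a resolvent. It succeeds beyond the PCA threshold, and for two subspaces with $d\ge\sqrt n$ it attains the information-theoretic limit.

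## 1. Introduction

Many high-dimensional datasets, such as motion trajectories and face images, are well described by a union of linear subspaces. Subspace clustering seeks the subspace to which each point belongs. All classes have the same mean, so the labels can only be read from covariances.

The existing theory gives sufficient conditions for particular algorithms. Two basic questions have remained open:

- *what is the largest noise level that any algorithm can tolerate, regardless of its running time*, and
- *how close to this level can an efficient algorithm get?*

The first was raised by Soltanolkotabi et al. (2014). One obstacle is a separation of scales. The unknown subspaces have about $Kpd$ degrees of freedom, while the labels carry only $n\log K$ nats. When $d\to\infty$, the labels are invisible at the leading order of the usual free energy formulas.

In this paper, we answer the first question for random subspaces in the proportional regime, where success means beating chance. For two subspaces with $d\ge\sqrt n$, we also answer the second: an efficient algorithm reaches the limit.

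Our approach is to integrate out the subspaces, which leaves a linear spectral statistic of each cluster. We show that these statistics behave as one Gaussian process over all labelings simultaneously. Its covariance depends on $(n,p,d)$ and the noise level through only two scalars.

### 1.1 Our Contributions

1. Theorem 3.1 gives the limiting mutual information between labels and data as a variational formula over $K\times K$ matrices.
2. Theorem 3.2 gives the exact noise threshold at every growth rate of $d$, from arbitrarily slow to linear in $p$.
3. Theorem 3.3 gives a polynomial-time algorithm with a closed-form guarantee. Examples 3.4 and 3.5 give cases in which this guarantee is optimal, and cases in which exhaustive search goes further.

### 1.2 Related Works

**Noisy subspace clustering.** Guarantees are known for sparse regression (Soltanolkotabi et al., 2014; Wang & Xu, 2016), thresholded inner products (Heckel & Bölcskei, 2015; Li & Gu, 2019) and the $K$-subspaces objective (Liu et al., 2026). These works aim at stronger forms of success and allow more general subspaces, but do not locate a threshold. For instance, the condition of Heckel & Bölcskei allows $\sigma^4\lesssim p/d$ in our notation, up to logarithms. The threshold found here is at least of order $p\sqrt n/d$.

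**Exact limits of clustering.** Sharp results are available for signals of fixed rank (Miolane, 2017; Chen et al., 2022). They include the sparse-means model that Pesce et al. (2022) also call subspace clustering. Results for growing rank (Husson & Ko, 2022; Barbier et al., 2024) have precision $o(nd)$, whereas we need $o(n)$. Couillet & Benaych-Georges (2016) and Kammoun & Couillet (2023) showed that the quadratic term of a kernel can separate classes by covariance. Our algorithm reduces to such a kernel when $d\gg\sqrt n$.

**Random matrix techniques.** For fixed rank, Onatski et al. (2014) showed that the log-likelihood ratio of a subcritical spiked model is a linear spectral statistic. We extend this to growing rank at precision $o(n)$, treating one column at a time as in Guionnet & Maïda (2005). Our comparison lemma adapts the interpolation of Nourdin et al. (2014) to exponentially tilted measures. The use of Grothendieck's inequality to analyze a semidefinite program follows Guédon & Vershynin (2016) and Montanari & Sen (2016).

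## 2. Preliminaries

**Notations.** For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The entrywise product is $\odot$, and $o_F(a)$ denotes a matrix of Frobenius norm $o(a)$. The constant $C$ does not depend on $n$ and may change from line to line. "W.h.p." means with probability tending to one.

**Definition 2.1 (Random union of subspaces).** Fix $K\ge2$ and let $n=Km$. Let $\mathcal Y$ be the set of $y\in[K]^n$ that use each label $m$ times. Draw independently a uniform $y\in\mathcal Y$, uniform orthonormal frames $U_1,\dots,U_K\in\mathbb R^{p\times d}$, and vectors $a_i\sim\mathcal N(0,I_d)$, $z_i\sim\mathcal N(0,I_p)$. At noise level $\sigma$, the data are $U_{y_i}a_i/\sqrt d+\sigma z_i/\sqrt p$. After rescaling, we observe $X=[x_1,\dots,x_n]$ with
$$x_i=\sqrt\beta\,U_{y_i}a_i+z_i,\qquad \beta=\frac{p}{d\sigma^2}.$$

**Assumption 2.2 (High-dimensional regime).** As $n\to\infty$:

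- (i) $c=m/p$ converges in $(0,\infty)$;
- (ii) $d\to\infty$ and $\limsup d/p<1$;
- (iii) $n/D^2\to\alpha\in[0,\infty]$, where $D=d(1-d/p)$.

**Remark 2.3 (On the model).** This is the fully random model of Soltanolkotabi & Candès (2012) with additive noise. We take Gaussian coefficients, as in mixtures of probabilistic PCA, in place of coefficients on the unit sphere. The parameters $K,d,\sigma$ are known.

**Definition 2.4 (Weak recovery).** The accuracy of an estimator $\hat y(X)\in[K]^n$ is
$$\mathrm{acc}=\max_\pi \tfrac1n\#\{i:\pi(\hat y_i)=y_i\}\ \ge\ 1/K,$$
where $\pi$ ranges over permutations of $[K]$. The estimator achieves *weak recovery* if $\liminf\mathbb E[\mathrm{acc}]>1/K$.

## 3. Main Results

Section 3.1 characterizes the mutual information. Section 3.2 deduces the noise threshold, and Section 3.3 turns to efficient algorithms.

### 3.1 High-dimensional Characterization of the Mutual Information

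Set $\lambda=c\beta^2=np/(Kd^2\sigma^4)$ and, when $\lambda<K$,
$$\rho_n=\frac{\lambda}{1-\lambda/K},\qquad \eta_n=\frac{D^2\rho_n^2}{n}.$$
Let $\Pi=I_K-\mathbf 1\mathbf 1^\top/K$, and encode label $k$ by $s_k=\sqrt K\,\Pi e_k$. Let $s$ be uniform on $\{s_1,\dots,s_K\}$, so that $\mathbb E s=0$ and $\mathbb E ss^\top=\Pi$. For $z\sim\mathcal N(0,I_K)$ and $K\times K$ matrices $H,Q\succeq0$, define
$$\psi(H)=\mathrm{KL}\big(H^{1/2}s+z\,\big\|\,z\big),\qquad J(Q)=\sup_{H\succeq0}\Big\{\tfrac12\langle H,Q\rangle-\psi(H)\Big\},\tag{1}$$
where KL is the relative entropy between the two laws. For $\eta\ge0$ and $0\le\rho<K/(K-1)$, define
$$\xi(Q)=\frac\eta2\sum_{j\ge2}\frac{\rho^{j-2}}{j}\sum_{k,l}Q_{kl}^j,\qquad \varphi(\eta,\rho)=\max_{0\preceq Q\preceq\Pi}\Big\{\tfrac12\xi(Q)-J(Q)\Big\}.\tag{2}$$
Our first result is proved in Appendix B.

**Theorem 3.1 (Mutual information).** Under Assumption 2.2, suppose that $\limsup\lambda<1$ and $(\eta_n,\rho_n)\to(\eta,\rho)$ with $\eta<\infty$. Then
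$$\frac1nI(y;X)\longrightarrow\frac12\xi(\Pi)-\varphi(\eta,\rho).$$

The limit is the mutual information of a model in which one observes a spiked Gaussian tensor of each order $j\ge2$. Informally, order $j$ accounts for cycles of inner products through $j$ points of one cluster. Since $\rho^2=\alpha\eta$, only pairs matter when $d\gg\sqrt n$. When $d\asymp\sqrt n$, every order contributes.

### 3.2 The Exact Noise Threshold

For $\alpha<\infty$, let
$$\eta_*(\alpha)=\sup\Big\{\eta\ge0:\ \alpha\eta<\tfrac{K^2}{(K-1)^2},\ \ \varphi(\eta,\sqrt{\alpha\eta})=0\Big\},$$
and define
$$\sigma_*^4=\frac{np}{Kd^2}\times\begin{cases}\dfrac1K+\dfrac{D}{\sqrt{\eta_*(\alpha)\,n}},&\alpha<\infty,\\[2mm] 1,&\alpha=\infty.\end{cases}$$
Appendix C shows that $0<\eta_*<\infty$ and $\alpha\eta_*<K^2/(K-1)^2$, and proves the following.

**Theorem 3.2 (Maximum noise level).** Let Assumption 2.2 hold.

1. If $\liminf\sigma/\sigma_*>1$, every estimator has $\mathbb E[\mathrm{acc}]\to1/K$.
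2. If $\limsup\sigma/\sigma_*<1$, weak recovery is possible. If moreover $\alpha=\infty$, some estimator has $\mathbb E[\mathrm{acc}]\to1$.

For comparison, when $d=o(p)$ the pooled covariance has spikes of size $\beta/K$. The corresponding threshold for outlying sample eigenvalues (Baik & Silverstein, 2006) is $\sigma_{\rm PCA}^4=np/(Kd)^2$. Thus $\sigma_*=K^{1/4}\sigma_{\rm PCA}$ when $d\ll\sqrt n$.

### 3.3 Designing an Efficient Kernel

Let $\alpha<\infty$, $G=X^\top X/p$, $\nu=n/p$ and $\theta=\lambda/K$. Let $\tilde\mu$ be the Marchenko–Pastur law with ratio $\nu$ and mean one. By adding noise to the data, we may assume $\theta<1$. We use the kernel $f(G)\odot f(G)$, with a polynomial $f$ chosen as follows.

- If $\alpha=0$, take $f(x)=(x-1-\beta d/p)/\sqrt\nu$. Off the diagonal, this gives the quadratic kernel.
- If $\alpha>0$, let $\varrho$ be the probability density with respect to $\tilde\mu$ given by
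$$\varrho(x)\propto\frac1{x_*-x},\qquad x_*=1+\nu+\sqrt\nu\,(\theta^{1/2}+\theta^{-1/2}).$$
Project $\varrho-1$ in $L^2(\tilde\mu)$ onto the polynomials of a large fixed degree, and let $f$ be the result scaled to unit norm.

With $\Lambda=I_n-\mathbf 1\mathbf 1^\top/n$ and a large constant $L$, the algorithm has three steps.

1. Form $B=\sqrt{n/2}\;\Lambda\big(f(G)\odot f(G)\big)\Lambda$.
2. Find $\hat S$ maximizing $\langle B,S\rangle$, up to $o(n)$, subject to $S\succeq0$, $\operatorname{tr}S\le n$ and $S_{ii}\le L$.
3. Draw $g\sim\mathcal N\big(0,\hat S+\operatorname{diag}(L-\hat S_{ii})\big)$. Give point $i$ label 1 if $g_i>0$, and label 2 otherwise.

The next theorem is proved in Appendix D.

**Theorem 3.3 (Polynomial-time recovery).** Let Assumption 2.2 hold with $\alpha<\infty$, and set
$$\sigma_{\rm alg}^4=\frac{np}{K^2d^2}+\frac{(p-d)\sqrt n}{\sqrt2\,Kd}.\tag{3}$$
If $\limsup\sigma/\sigma_{\rm alg}<1$, weak recovery is possible in polynomial time. It is achieved by raising the noise level to $(1-\varepsilon)\sigma_{\rm alg}$, for a small $\varepsilon>0$, and running the algorithm above.

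The first term of (3) is $\sigma_{\rm PCA}^4$. The second is what the same proof gives for the quadratic kernel. The resolvent kernel achieves their *sum*.

The following examples are proved in Appendix E.

**Example 3.4 (Two subspaces).** If $K=2$ and $\alpha\le1$, in particular if $d\ge\sqrt n$, then
$$\sigma_*^4=\sigma_{\rm alg}^4=\frac{np}{4d^2}+\frac{(p-d)\sqrt n}{2\sqrt2\,d}.$$
The algorithm is therefore information-theoretically optimal.

**Example 3.5 (Smaller subspaces).** If $K^2/(2(K-1)^2)\le\alpha<\infty$, then $\lim\sigma_*/\sigma_{\rm alg}>1$. For $K=2$, this covers all finite $\alpha\ge2$.

## 4. Conclusion

We have determined the exact noise level up to which random high-dimensional subspaces can be clustered better than chance. The problem changes character at $d\asymp\sqrt n$. Well above this dimension, pairwise interactions determine the mutual information. At this dimension, interactions of all orders contribute, and well below it recovery is all-or-nothing.

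We conjecture that no polynomial-time algorithm improves on (3), but we prove no computational lower bound. Non-proportional $n$ and $p$, and non-Gaussian coefficients, are also left open.

---

# Supplementary Material

## A. Preliminaries

By passing to subsequences, we assume that all bounded scalar parameters converge. We freely use the Gaussian Poincaré inequality, concentration of Gaussian and Haar measures, the Marchenko–Pastur theorem with convergence of the top eigenvalue, and Grothendieck's inequality.

We write $\mathbb P_0$ for standard Gaussian measure, $Z$ for a standard Gaussian matrix, and $Z_A$ for its columns in $A$. We rely on four further published results.

**(F1)** (Chen et al., 2022, Theorem 1.1.) Let $\mathbf s=(s^1,\dots,s^n)$ consist of i.i.d. bounded vectors of fixed dimension, and let $Q(\mathbf s,\mathbf s')=\frac1n\sum_is^i s'^{i\top}$. Fix a matrix $A$, an integer $j$ and $H_0\succeq0$, and put $\zeta(Q)=\langle AA^\top,Q^{\otimes j}\rangle+\langle H_0,Q\rangle$. Suppose $\langle\Phi(\mathbf s),\Phi(\mathbf s')\rangle=n\zeta(Q(\mathbf s,\mathbf s'))$. Then, for standard Gaussian $z$,
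$$\tfrac1n\mathrm{KL}(\Phi(\mathbf s)+z\,\|\,z)\to\sup_{Q\succeq0}\{\tfrac12\zeta(Q)-J(Q)\},$$
where $J$ is defined from the law of $s^1$ as in (1).

**(F2)** (Dumitriu & Paquette, 2018, Proposition 1.2, in the Chebyshev basis.) Let $|A|=|A'|=m$, $|A\cap A'|/m\to r$ and $W_A=Z_AZ_A^\top/p$. Define polynomials $\mathcal T_j$ by $\mathcal T_j(1+c+2\sqrt c\cos\vartheta)=\cos j\vartheta$. Then, for $j,k\ge1$,
$$\operatorname{Cov}\big(\operatorname{tr}\mathcal T_j(W_A),\operatorname{tr}\mathcal T_k(W_{A'})\big)\to\mathbf 1_{j=k}\,jr^j/2 .$$

**(F3)** (Real second-order freeness; Redelmeier, 2014; Mingo & Popa, 2013.) Let $R=f(Z^\top Z/p)$ with $Z\in\mathbb R^{p\times n}$. Here $f$ is a polynomial of fixed degree with convergent coefficients, $\int f\,d\tilde\mu\to0$ and $\int f^2d\tilde\mu\to1$. For deterministic traceless diagonal matrices $V,V'$ of bounded norm,
$$\operatorname{Cov}\big(\operatorname{tr}VRVR,\ \operatorname{tr}V'RV'R\big)=4\big(\tfrac1n\operatorname{tr}VV'\big)^2+o(1).$$
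The factor 4 counts the two cyclic matchings in each of two orientations.

**(F4)** (Benaych-Georges & Nadakuditi, 2011.) Let $\Xi$ be an $n\times n$ GOE matrix with off-diagonal variance $1/n$. Let $\Theta$ be a projection of fixed positive rank, and let $\kappa>1$. Then $\lambda_{\max}(\Xi+\kappa\Theta)\to\kappa+1/\kappa$.

**Lemma A.1 (Smoothness).** Let $f$ be smooth with compact support, let $R(X)=f(X^\top X/p)$, and let $\|V\|\le C$. Then:

- $R$ is $C/\sqrt p$-Lipschitz in both the Frobenius and the nuclear norm;
- both $T=\operatorname{tr}R$ and $T=\operatorname{tr}VRVR$ satisfy $\|\nabla T\|\le C/\sqrt p$, $\|\nabla T\|_F\le C$ and $\|\nabla^2T\|\le C/p$.

*Proof.* The matrix $R$ is a diagonal block of $g(\mathcal X)$, where $g(x)=f(x^2)$ and $\mathcal X$ is the symmetric dilation of $X/\sqrt p$. Write $g(\mathcal X)=\int\hat g(t)e^{it\mathcal X}dt$. Duhamel's formula bounds the derivative in direction $\Delta$ by $Cp^{-1/2}$ times the norm of $\Delta$, in either norm. A second application, with Hölder's inequality, bounds the nuclear norm of the second derivative by $C\|\Delta\|_F^2/p$. The bounds on $T$ follow from the product rule and duality. ∎

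**Lemma A.2 (Gaussian comparison under a tilt).** Let $(F_a)$ be at most $e^{Cn}$ centered functions under $\mathbb P_0$, with $\|\nabla F_a\|_F\le C\sqrt n$ and $\|\nabla^2F_a\|\le C/\sqrt n$. Let $g\sim\mathcal N(0,\Sigma)$, where $\max_{a,b}|\operatorname{Cov}(F_a,F_b)-\Sigma_{ab}|=o(n)$. Let $\Psi$ satisfy $\sum_a|\partial_a\Psi|+\sum_{a,b}|\partial_{ab}\Psi|\le C$.

Fix $a_0$, and let $\tilde{\mathbb P}\propto e^{F_{a_0}}\mathbb P_0$. Then for each $\varepsilon>0$,
$$\tilde{\mathbb P}\big(|\Psi(F)-\mathbb E\Psi(g+\Sigma_{a_0\cdot})|>\varepsilon n\big)\le e^{-\Omega(n)}.$$
The same holds under $\mathbb P_0$ without the shift $\Sigma_{a_0\cdot}$.

*Proof.* For an independent copy $Z'$ of $Z$, put
$$\Gamma_{ab}(Z)=\int_0^1\mathbb E_{Z'}\big\langle\nabla F_a(rZ+\sqrt{1-r^2}Z'),\nabla F_b(Z)\big\rangle\,dr .$$
Gaussian integration by parts gives $\mathbb E[F_a\phi(F)]=\sum_b\mathbb E[\Gamma_{ab}\,\partial_b\phi(F)]$. In particular $\mathbb E\Gamma_{ab}=\operatorname{Cov}(F_a,F_b)$.

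Each $\Gamma_{ab}$ is $O(1)$-Lipschitz and bounded by $Cn$. By a union bound, $\Delta=\max_{a,b}|\Gamma_{ab}-\Sigma_{ab}|$ exceeds $\varepsilon n$ with probability $e^{-\Omega(n^2)}$.

For $|u|\le1$, let $\Phi(f)=f_{a_0}+u\Psi(f)$ and $N(t)=\mathbb E\exp\Phi(\sqrt tF+\sqrt{1-t}\,g)$. Then
$$|N'(t)|=\tfrac12\Big|\sum_{a,b}\mathbb E\big[(\Gamma_{ab}-\Sigma_{ab})\,\partial_{ab}e^\Phi\big]\Big|\le C\,\mathbb E[\Delta e^\Phi].$$
The exponent is $O(\sqrt n)$-Lipschitz in the underlying Gaussian variables, so $\mathbb Ee^{2\Phi}\le e^{Cn}N(t)^2$. Cauchy–Schwarz on the event $\{\Delta>\varepsilon n\}$ gives $|N'|/N\le C\varepsilon n+o(1)$. Hence $\log N(1)=\log N(0)+o(n)$.

Subtracting the case $u=0$ and using Gaussian concentration,
$$\log\tilde{\mathbb E}e^{u\Psi(F)}=\log\mathbb Ee^{u\Psi(g+\Sigma_{a_0\cdot})}+o(n)\le u\,\mathbb E\Psi(g+\Sigma_{a_0\cdot})+Cu^2n+o(n).$$
Chernoff's bound finishes the proof. For $\mathbb P_0$, omit the term $f_{a_0}$. ∎

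For $y,y'\in\mathcal Y$, let $Q(y,y')=\frac1n\sum_is_{y_i}s_{y_i'}^\top$. Its entries are $r_{kl}-1/K$, where
$$r_{kl}=\tfrac1m\#\{i:y_i=k,\ y_i'=l\}$$
is doubly stochastic. For $t\ge0$, let $\xi_t(Q)=\xi(Q)+t\operatorname{tr}Q$, and define $\varphi_t$ as in (2) with $\xi_t$ in place of $\xi$.

**Lemma A.3 (The tensor model).** Let $(g_y)_{y\in\mathcal Y}$ be centered Gaussian with covariance $n\xi_t(Q(y,y'))$. Then
$$\frac1n\mathbb E\log\frac1{|\mathcal Y|}\sum_{y'}\exp\Big(g_{y'}+n\xi_t(Q(y,y'))-\frac n2\xi_t(\Pi)\Big)\to\varphi_t .$$

*Proof.* Let $\Phi(y)$ be a direct sum of suitable multiples of $(s_{y_i})_i$ and of the tensors $\sum_k\big((s_{y_i})_k\big)_{i\le n}^{\otimes j}$, so that $\langle\Phi(y),\Phi(y')\rangle=n\xi_t(Q(y,y'))$. The expectation in the statement equals $\mathrm{KL}(\Phi(y)+z\|z)$.

We use a continuity property of the type studied by Polyanskiy & Wu (2016). For two coupled signals $\Phi,\Phi'$ of norm at most $C\sqrt n$, these divergences differ by at most $C\sqrt n\,\mathbb E\|\Phi-\Phi'\|$. Indeed, the log-likelihood ratio $\ell_\Phi$ is $C\sqrt n$-Lipschitz, and $\mathrm{KL}(\Phi'+z\|z)\ge\mathbb E\ell_\Phi(\Phi'+z)$.

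We may therefore truncate $\xi$ at a finite order, at an arbitrarily small cost. We may then replace balanced labels by i.i.d. labels, since the two can be coupled to differ in $o(n)$ places on average.

Append a constant coordinate 1 to $s$, indexed by 0. Multiplying each term of $\xi$ by a power of $Q_{00}$ makes it homogeneous, so (F1) applies. The enlarged version of $\psi$ is $H_{00}/2+\psi(H)$, where $H$ is the $K\times K$ block. Hence the enlarged version of $J$ is infinite unless $Q_{00}\le1$. It is at least $J(Q)$, with equality at $\operatorname{diag}(1,Q)$.

Since $\sum_{k,l}Q_{kl}^j\ge0$ for $Q\succeq0$, the supremum may be restricted to matrices $\operatorname{diag}(1,Q)$. Finally, $\psi(H)\le\langle H,\Pi\rangle/2$, so $J(Q)=\infty$ unless $Q\preceq\Pi$. ∎

**Lemma A.4 (Outliers).** Let $X=(I+\beta P)^{1/2}Z\in\mathbb R^{p\times m}$, with $P$ a projection of rank $r=o(p)$ and $\beta=O(1)$.

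- If $\lim c\beta^2<1$, then $\|X\|\le(1+\sqrt c+o(1))\sqrt p$ w.h.p.
- If $\lim c\beta^2>1$, there is $\zeta>0$ such that w.h.p. $r$ singular values of $X$ exceed $(1+\sqrt c+\zeta)\sqrt p$.

*Proof.* Let $Z_1$ and $Z_2$ be the rows of $Z$ in the range and in the kernel of $P$. For fixed $x>\lim(1+\sqrt c)^2$, the matrix $R=(x-Z_2^\top Z_2/p)^{-1}$ is w.h.p. positive and bounded. The number of eigenvalues of $X^\top X/p$ above $x$ then equals the number of eigenvalues of $(1+\beta)Z_1RZ_1^\top/p$ above 1.

By concentration of quadratic forms and a net argument, this $r\times r$ matrix is within $o(1)$ of $(1+\beta)(\operatorname{tr}R/p)I_r$. The limit of $\operatorname{tr}R/p$ decreases in $x$ and equals $\sqrt c/(1+\sqrt c)$ at the edge. It remains to note that $(1+\beta)\sqrt c>1+\sqrt c$ if and only if $c\beta^2>1$. ∎

## B. Proof of Theorem 3.1

The hypotheses give $d\beta^2=O(\sqrt n)$. Put
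$$\delta=\frac dp,\quad v=1+\beta\delta,\quad\gamma=\frac\beta{1+\beta},\quad b=v\gamma,\quad\omega=\frac1\gamma+\frac c{1-\gamma}.$$
Note that $v\to1$. In this appendix we replace $X$ by $X/\sqrt v$.

Let $\mu$ be the Marchenko–Pastur law of $W_A$. Its Stieltjes transform $g(z)=\int(z-x)^{-1}d\mu$ solves $z=1/g+c/(1-g)$, and takes the values in $(0,1/(1+\sqrt c))$ to the right of the support. Since $\lambda<1$, this gives $g(\omega)=\gamma$.

On $[0,(1+\sqrt c)^2]$, we have $\beta(\omega-x)=1+\lambda+\beta(1+c-x)\in[(1-\sqrt\lambda)^2,C]$. On a small fixed neighborhood of this interval, define $h$ by $h(0)=0$ and
$$h'(x)=\frac1{\omega-x}-\beta=\frac{\beta^2(x-1-c-c\beta)}{\beta(\omega-x)}.\tag{4}$$
Extend $h$ by a smooth cutoff. Every derivative of $h/\beta^2$ is then bounded uniformly in $n$. For a set $A$ of $m$ columns, let
$$F_A(X)=\tfrac D2\operatorname{tr}h(X_AX_A^\top/p).$$
Lemma A.1 gives
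$$\|\nabla F_A\|\le C,\qquad\|\nabla F_A\|_F\le C\sqrt n,\qquad\|\nabla^2F_A\|\le C/\sqrt n.\tag{5}$$

### B.1 Integrating out one subspace

Let $\mathbb P_A$ be the law of the columns of one cluster, and let $\tilde{\mathbb P}_A\propto e^{F_A}\mathbb P_0$. Let $w\in\mathbb R^p$ be the ordered eigenvalues of $X_AX_A^\top/p$, and let $W=\operatorname{diag}(w)$. With $P$ a uniform projection of rank $d$,
$$\ell(w):=\log\frac{d\mathbb P_A}{d\mathbb P_0}=\text{const}-\frac{\beta d}2\operatorname{tr}W+\log\mathbb E_P\exp\Big(\frac{pb}2\operatorname{tr}PW\Big).$$
For a sequence $\varepsilon_n\to0$, let $\mathcal G$ be the set of ordered $w\in[0,(1+\sqrt c)^2+\varepsilon_n]^p$ whose empirical law is within 1-Wasserstein distance $\varepsilon_n$ of $\mu$. This set is convex.

**Lemma B.1.** Uniformly on $\mathcal G$, $\ \|\nabla_w(\ell-F_A)\|=o(n)$.

*Proof.* In this proof, $P=UU^\top$ has the Haar law tilted by $\exp(\frac{pb}2\operatorname{tr}PW)$. By sign symmetry, $M=\mathbb EP$ and $\mathbb E[PWP]$ are diagonal. We have $2\partial_i\ell=pbM_{ii}-\beta d$ and $d\beta^2\sqrt p=O(n)$. It thus suffices to prove
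$$pbM-\beta d\,I=D\,h'(W)+o_F(d\beta^2\sqrt p).\tag{6}$$

Integrate $P_{jk}$ by parts along the rotation generated by $e_ie_j^\top-e_je_i^\top$. The derivative of the exponent is $pb(WP-PW)_{ij}$. The derivatives of $P_{jk}$ sum over $j$ to $d\,\mathbf 1_{i=k}-pP_{ik}$. Summing over $j$ gives the exact identity
$$M-\delta I=b\,\mathbb E[WP-PWP].\tag{7}$$

**Case $\lim\delta>0$.** Here $\beta\to0$, so the tilt has density at most $e^{o(p^2)}$. For $\|T\|_F=1$, the function $\langle T,WP-PWP\rangle$ is $O(1)$-Lipschitz in $P$. Under Haar measure it deviates from its mean by $\varepsilon\sqrt p$ with probability $e^{-\Omega(\varepsilon^2p^2)}$. The expectation in (7) is therefore within $o_F(\sqrt p)$ of its Haar value.

That value has diagonal entries $\sum_j(w_i-w_j)\mathbb E_{\rm Haar}P_{ij}^2=\delta(1-\delta)(w_i-c)+o(1)$. Also $b-\beta=-\beta^2(1-\delta)/(1+\beta)$. Hence
$$pbM-\beta dI=D\beta^2\big(W-(1+c)I\big)+o_F(d\beta^2\sqrt p),$$
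which is (6) by (4).

**Case $\delta\to0$.** Condition on all columns of $U$ but one, called $u$. Then $u$ lies on the unit sphere of their orthogonal complement, with density proportional to $\exp(\frac{pb}2u^\top Wu)$. Work in an eigenbasis of the compression of $W$ to this complement. By interlacing, its eigenvalues $w_i'$ lie in $[0,\max w]$ and have limiting law $\mu$, uniformly in the conditioning.

Choose $z>b\max w_i'$ such that the numbers $\tau_i=1/(z-bw_i')$ sum to $p$. Since $g(\omega)=\gamma$, we have $z=\gamma\omega+o(1)$, and so
$$\tau_i=\frac{1+o(1)}{\gamma(\omega-w_i')}\in[1/C,C].$$
The vector $\sqrt p\,u$ has the law of independent variables $g_i\sim\mathcal N(0,\tau_i)$ conditioned on $\sum g_i^2=p$.

The standardized sum $\sum g_i^2$, with or without two of its terms, has characteristic function bounded by $(1+t^2/(Cp))^{-p/8}$. Its density therefore converges uniformly to the normal density. Consequently, conditioning multiplies the density of $(g_i,g_j)$ by a bounded factor that tends to 1 locally uniformly. This gives
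$$p\,\mathbb Eu_i^2=\tau_i+o(1),\qquad p^2\,\mathbb Eu_i^2u_j^2=\tau_i\tau_j+o(1)\ \ (i\ne j),\qquad p^2\,\mathbb Eu_i^4\le C.$$
Put $\bar w=\int\frac{x\,d\mu}{\gamma(\omega-x)}=\omega-1/\gamma$. Using sign symmetry, we obtain for every unit vector $a$ determined by the other columns,
$$\mathbb E(u^\top Wu-\bar w)^2=o(1),\qquad\mathbb E(a^\top u)^2\le C/p,\qquad\mathbb E(a^\top u)^4\le C/p^2 .$$

Let $T$ be diagonal in the original basis, with $\|T\|_F=1$. Summing over diagonal and off-diagonal entries,
$$\mathbb E\|U^\top WU-\bar wI\|_F^2\le o(d)+\frac{Cd^2}p=o(d),\qquad\mathbb E\|U^\top TU\|_F^2\le\frac{Cd}p+\frac{Cd^2}{p^2}.$$
Since $\langle T,PWP-\bar wP\rangle=\langle U^\top TU,\,U^\top WU-\bar wI\rangle$, Cauchy–Schwarz gives $\mathbb E[PWP]=\bar wM+o_F(d/\sqrt p)$. Then (7) becomes
$$(\omega'-W)\,pbM=dI+o_F(d\beta\sqrt p),\qquad\omega'=1/b+\bar w=\omega+O(\delta).$$
As $\|(\omega'-W)^{-1}\|=O(\beta)$, we get $pbM=d(\omega-W)^{-1}+o_F(d\beta^2\sqrt p)$. This is (6), because $D/d\to1$ and $h'=O(\beta^2)$. ∎

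**Lemma B.2.** Under $\mathbb P_A$, $\ \log(d\mathbb P_A/d\tilde{\mathbb P}_A)=o(n)$ in probability.

*Proof.* Let $r(w)=\|\sqrt w-\mathbb E_0\sqrt w\|$. The vector $\sqrt w$ is a $p^{-1/2}$-Lipschitz function of $X_A$, and each coordinate has variance at most $1/p$ under $\mathbb P_0$. Hence $\mathbb P_0(r>1+t)\le e^{-pt^2/2}$.

We claim that, for slowly vanishing $\varepsilon_n$ and a large constant $r_0$, the set $\mathcal G'=\mathcal G\cap\{r\le r_0\}$ has probability tending to one under both laws.

*Under $\tilde{\mathbb P}_A$.* Run the Langevin diffusions for $\tilde{\mathbb P}_A$ and $\mathbb P_0$ with the same starting point and the same noise. Their difference is $\int_0^te^{-(t-t')}\nabla F_A\,dt'$, which has spectral norm $O(1)$ by (5). Both targets are strongly log-concave, so letting $t\to\infty$ gives a coupling with $\|X_A-Z\|=O(1)$. The claim follows.

*Under $\mathbb P_A$.* We have $w\in\mathcal G$ w.h.p. This follows from Lemma A.4 and interlacing if $\delta\to0$, and from $\beta\to0$ otherwise. By Lemma B.1 and (4), $\ell$ is $Cn$-Lipschitz on $\mathcal G$. Since $\mathbb P_0(\ell>1)\le1/e$, some point of $\mathcal G$ has $\ell\le1$ and $r\le2$. Thus $\ell\le Cn(1+r)$ on $\mathcal G$, and for large $r_0$,
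$$\mathbb P_A(\mathcal G,\ r>r_0)\le\sum_{j\ge r_0}e^{Cn(j+2)-p(j-1)^2/2}\to0 .$$

The set $\mathcal G'$ has bounded diameter, so by Lemma B.1 the function $\log(d\mathbb P_A/d\tilde{\mathbb P}_A)$ oscillates by $o(n)$ on it. Both laws give $\mathcal G'$ mass $1-o(1)$, so the function itself is $o(n)$ there. ∎

### B.2 Assembling the clusters

Let $F_y=\sum_kF_{\{i:y_i=k\}}$ and $\tilde{\mathbb P}_y\propto e^{F_y}\mathbb P_0$. The mean of $F_y$ under $\mathbb P_0$ and the normalizing constant do not depend on $y$.

Both $\tilde{\mathbb P}_y$ and the true conditional law $\mathbb P_y$ are products over clusters, so Lemma B.2 holds for them too. In particular, *an event of $\tilde{\mathbb P}_y$-probability $e^{-\Omega(n)}$ has vanishing $\mathbb P_y$-probability.*

**Covariance.** At $x=1+c+2\sqrt c\cos\vartheta$, we have $\beta(\omega-x)=|1-\sqrt\lambda e^{i\vartheta}|^2$. On the bulk of $\mu$, this gives
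$$h=\text{const}+2\sum_{j\ge2}\lambda^{j/2}\,\mathcal T_j/j,$$
the term $j=1$ being cancelled by $-\beta x$. The Poincaré inequality gives $\limsup\operatorname{Var}\operatorname{tr}\phi(W_A)\le4\int x\phi'(x)^2d\mu$, so (F2) extends from polynomials to $h/\beta^2$. Under $\mathbb P_0$, uniformly in $y,y'$,
$$\operatorname{Cov}(F_y,F_{y'})=\frac{D^2}2\sum_{k,l}\big[-\log(1-\lambda r_{kl})-\lambda r_{kl}\big]+o(n).$$
Now $1-\lambda r_{kl}=(1-\lambda/K)(1-\rho_nQ_{kl})$ and $\sum_{k,l}Q_{kl}=0$. The covariance therefore equals $c_n+n\xi(Q(y,y'))+o(n)$, for a constant $0\le c_n\le Cn$.

**Partition functions.** For $\mathcal S\subseteq\mathcal Y$, let
$$\Psi_{\mathcal S}(f)=\log\frac1{|\mathcal Y|}\sum_{y'\in\mathcal S}e^{f_{y'}-f_y}.$$
This function meets the conditions of Lemma A.2. It is unchanged when the same number is added to every coordinate, so $c_n$ plays no role. With $g$ as in Lemma A.3 for $t=0$, we conclude that in $\mathbb P_y$-probability,
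$$\Psi_{\mathcal S}(F)=\mathbb E\,\Psi_{\mathcal S}\big(g+n\xi(Q(y,\cdot))\big)+o(n).\tag{8}$$
Lemma A.3 then gives
$$\Psi_{\mathcal Y}(F)=n\big(\varphi-\tfrac12\xi(\Pi)\big)+o(n).\tag{9}$$

**Mutual information.** Let $L_y$ and $\tilde L_y$ be the densities of $\mathbb P_y$ and $\tilde{\mathbb P}_y$, and let $L$ and $\tilde L$ be their averages over $y$. Put $\imath=\log(L_y/L)$ and $\tilde\imath=\log(\tilde L_y/\tilde L)=-\Psi_{\mathcal Y}(F)$.

Under the true joint law, $\mathbb Ee^{\tilde\imath-\imath}=1$ and $\mathbb E[\tilde L/L]=1$. By Markov's inequality and Lemma B.2, w.h.p.
$$\tilde\imath-o(n)\le\imath=\tilde\imath+\log\frac{L_y}{\tilde L_y}+\log\frac{\tilde L}L\le\tilde\imath+o(n).$$
Finally, $\imath\le n\log K$ and $\mathbb P(\imath<-t)\le e^{-t}$, so $\imath/n$ is uniformly integrable. Since $I(y;X)=\mathbb E\imath$, the theorem follows from (9). ∎

**Side information.** Suppose we also observe $Y_i=\sqrt t\,s_{y_i}+z_i'$, with independent standard Gaussian $z_i'$. This adds the linear term $\sqrt t\sum_i\langle s_{y_i},Y_i\rangle$ to $F_y$ and replaces $\xi$ by $\xi_t$. The same proof gives
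$$\tfrac1nI(y;X,Y)\to\tfrac12\xi(\Pi)+\tfrac12t(K-1)-\varphi_t.\tag{10}$$

## C. Proof of Theorem 3.2

**Properties of $\eta_*$.** For an independent copy $s'$ of $s$, Jensen's inequality and Hoeffding's lemma give $\psi(H)\le\log\mathbb Ee^{s^\top Hs'}\le C\|H\|_F^2$. Thus $J(Q)\ge\|Q\|_F^2/C$, and $\eta_*>0$.

Next, $J(\Pi)=\sup_HI(s;H^{1/2}s+z)\le\log K$, while $\xi(\Pi)\to\infty$ as $\eta$ approaches the end of its allowed range. So $\eta_*$ lies strictly inside that range.

For nonzero $Q\succeq0$, the value $\xi(Q)$ is strictly increasing along $\rho=\sqrt{\alpha\eta}$. Hence $\varphi>0$ when $\eta>\eta_*$, and $Q=0$ is the unique maximizer in (2) when $\eta<\eta_*$. It is also the unique maximizer when $\eta=0$, for any $\rho$.

**Reduction.** One can always add noise to the data, so it suffices to treat $\sigma=(1\pm\varepsilon)\sigma_*$ with $\varepsilon$ small. For $\alpha<\infty$, the relation $1/\rho_n=1/\lambda-1/K$ gives
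$$\eta^{-1/2}=(1\pm\varepsilon)^4\eta_*^{-1/2}+\big((1\pm\varepsilon)^4-1\big)\sqrt\alpha/K.$$
Theorem 3.1 then applies, with $\eta<\eta_*$ and $\eta>\eta_*$ respectively. For $\alpha=\infty$ and $\sigma=(1+\varepsilon)\sigma_*$, it applies with $\lambda=(1+\varepsilon)^{-4}$ and $\eta=0$.

**Above the threshold.** The unique maximizer in (2) is $0$. By compactness and upper semicontinuity, the maximizers $Q_t$ defining $\varphi_t$ tend to $0$ as $t\downarrow0$. Therefore $\varphi_t\le t\operatorname{tr}Q_t/2=o(t)$.

We have $I(y;Y)\le nt(K-1)/2$, and $X$ and $Y$ are independent given $y$. By (10),
$$I(X;Y)=I(y;X)+I(y;Y)-I(y;X,Y)\le n\varphi_t+o(n).$$

Given an estimator $\hat y$, put $\Delta=K\,\mathbb E[\mathrm{acc}]-1$ and $T=u\max_\pi\sum_i\langle s_{\pi(\hat y_i)},Y_i\rangle$, with $u>0$. Since $\langle s_k,s_l\rangle=K\mathbf 1_{k=l}-1$, we have $\mathbb ET\ge u\sqrt t\,n\Delta$.

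If instead $X$ and $Y$ are drawn independently and $t\le1$, then $\log\mathbb Ee^T\le Cu^2n+O(\log n)$. This is Hoeffding's lemma, since i.i.d. labels are balanced with probability $n^{-O(1)}$.

The Donsker–Varadhan inequality, optimized over $u$, gives $I(X;Y)\ge nt\Delta^2/(4C)-O(\log n)$. Thus $\limsup\Delta^2\le4C\varphi_t/t$, and we let $t\downarrow0$.

**Below the threshold, $\alpha<\infty$.** Here $\varphi>0$. Choose $\zeta>0$ such that $\xi(Q)\le\varphi/2$ whenever $\|Q\|_F\le\zeta$, and let $\mathcal S=\{y':\|Q(y,y')\|_F\le\zeta\}$. By (8) and Jensen's inequality, w.h.p.
$$\Psi_{\mathcal S}(F)\le n\big(\tfrac12\varphi-\tfrac12\xi(\Pi)\big)+o(n).$$
Draw $\hat y\in\mathcal Y$ with probability proportional to $e^{F_{\hat y}(X)}$. Comparing with (9) shows that $\hat y\notin\mathcal S$ w.h.p. By Birkhoff's theorem,
$$K\cdot\mathrm{acc}\ge\sum_{k,l}r_{kl}^2=1+\|Q(y,\hat y)\|_F^2>1+\zeta^2 .$$

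**Below the threshold, $\alpha=\infty$.** Add noise so that $\lambda=1+\varepsilon$, with $0<\varepsilon<1/2$ arbitrarily small. Take $\zeta$ from Lemma A.4. Call a set $A$ of size $m$ *accepted* if $X_A$ has $d$ singular values above $(1+\sqrt c+\zeta)\sqrt p$. Output any partition into accepted sets. The true partition qualifies w.h.p.

Condition on $y$ and on the subspaces, which w.h.p. satisfy $\|[U_1,\dots,U_K]\|\le1+o(1)$. Suppose $A$ contains at most $(1-\varepsilon)m$ points of each true cluster. Then $X_A=Z_A+S$, where $S$ has rank at most $Kd$ and w.h.p. $\|S\|^2\le\beta(1-\varepsilon+o(1))m$.

The function $S\mapsto\mathbb E\|Z_A+S\|$ is convex and orthogonally invariant, hence nondecreasing in each singular value. It is thus dominated by its value for a single cluster of rank $Kd$ and strength $\beta(1-3\varepsilon/4)$. That cluster is subcritical. By Lemma A.4 and concentration of the norm, $\|X_A\|\le(1+\sqrt c+\zeta/2)\sqrt p$ with probability at least $1/2$, uniformly in $A$.

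An accepted matrix lies at Frobenius distance at least $\zeta\sqrt{pd}/2$ from this event. Given the subspaces, $X_A$ is Gaussian with bounded covariance. So $A$ is accepted with probability $e^{-\Omega(pd)}$.

Since $d\to\infty$, a union bound over at most $2^n$ sets shows that w.h.p. every accepted set has more than $(1-\varepsilon)m$ points of one cluster. Hence $\mathrm{acc}\ge1-\varepsilon$. Letting $\varepsilon\to0$ slowly completes the proof. ∎

## D. Proof of Theorem 3.3

Here $X$ is scaled as in Definition 2.1. At $\sigma=(1-\varepsilon)\sigma_{\rm alg}$ with $\varepsilon$ small, we have $\eta_n\to\eta\in(2,\infty)$, $\lim\theta<1$ and $d\beta^2=O(\sqrt n)$.

Let $P_k=U_kU_k^\top$ and $U=[U_1,\dots,U_K]$. We condition on $y$ and on the subspaces. W.h.p., $\operatorname{tr}P_kP_l=d^2/p+o(d)$ for $k\ne l$, and $\|U^\top U-I\|=o(1)$ if $\alpha>0$.

We cut $f$ off smoothly outside a large interval. This changes $R=f(G)$ only with exponentially small probability. For $u\in\mathbb R^n$ with bounded entries, put $V=\operatorname{diag}(\Lambda u)$ and $T_u=\operatorname{tr}VRVR$, so that $u^\top Bu=\sqrt{n/2}\,T_u$. Let $\Theta$ be the projection onto the zero-sum vectors that are constant on each cluster.

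### D.1 The mean of the kernel

We show that
$$\|\mathbb EB-\kappa\Theta\|=o(1)\quad\text{for some }\kappa>1.\tag{11}$$

**Reduction to cluster-constant vectors.** First, $\mathbb ER_{ii}^2=O(1/n)$. The variance is $O(1/n)$ by Lemma A.1 and the Poincaré inequality. For $\alpha=0$, the mean is exponentially small. For $\alpha>0$, Lemma A.1 gives $\mathbb E\|R(X)-R(Z)\|_*=O(d)$, while $\mathbb ER(Z)_{ii}=O(1/n)$. Exchangeability within clusters then yields $\mathbb ER_{ii}=O(d/n)=O(n^{-1/2})$.

Since $\|R\|\le C$, exchangeability also gives $\mathbb ER_{ij}^2=O(1/n)$ for $i\neq j$. So $\mathbb E[R\odot R]$ is a block-constant matrix plus a diagonal matrix of norm $O(1/n)$. It remains to compute $\mathbb ET_u$ for $u=\Theta u$ with $\|u\|^2=n$.

**Case $\alpha=0$.** For $i\ne j$, up to an exponentially small error,
$$\mathbb ER_{ij}^2=\big(p+2\beta d+\beta^2\operatorname{tr}P_{y_i}P_{y_j}\big)/(np).$$
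Hence $\mathbb ET_u=\lambda D+o(\sqrt n)$, and (11) holds with $\kappa=\sqrt{\eta/2}$.

**Case $\alpha>0$.** Write $X=Z+\sqrt\beta\,U\mathbf a^\top$, where the coefficient matrix $\mathbf a\in\mathbb R^{n\times Kd}$ is block diagonal. Replace $U$ and $\mathbf a/\sqrt m$ by their orthonormal polar factors. This changes $X$ by $o(d\sqrt n)$ in expected nuclear norm, and hence changes $\mathbb ET_u$ by $o(d)$.

Rotations within clusters commute with $V$. We may therefore assume that $d$ *signal* columns of each cluster equal $z_i+\sqrt{\beta m}\,q_i$, with all the $q_i$ orthonormal, and that the remaining *noise* columns equal $z_i$.

The law of $R$ is now exchangeable within each of these two groups, and $u$ sums to zero on each group. Thus
$$\mathbb ET_u=\sum_iu_i^2\big(\mathbb ER_{ii}^2-\mathbb ER_{ii'}^2\big),$$
where $i'\ne i$ lies in the group of $i$. The terms $\mathbb ER_{ii'}^2$ contribute $O(1)$, because $\|R\|\le C$. The terms $\mathbb ER_{ii}^2$ of the noise group contribute $O(1)$, by the argument given above.

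For a signal column, the Schur complement formula gives
$$[(z-G)^{-1}]_{ii}=\frac1{z\big(1-x_i^\top(z-X_{-i}X_{-i}^\top/p)^{-1}x_i/p\big)} .$$
By rotation invariance, $q_i$ may be taken uniform in a subspace of codimension $o(p)$, independently of $X_{-i}$. The quadratic form therefore equals $(1+\beta c)g(z)+o(1)$ in probability, where now $z=1/g+\nu/(1-g)$.

Put $\zeta=\sqrt\nu\,g/(1-g)$, so that $z=1+\nu+\sqrt\nu(\zeta+1/\zeta)$. Since $\beta c=\sqrt{\nu\theta}$, the diagonal entry is asymptotically
$$S(z)=\frac{S_0(z)}{1-\sqrt\theta\,\zeta},\qquad\text{where }S_0(z)=\frac{\zeta}{\sqrt\nu(1+\sqrt\nu\zeta)}=\int\frac{d\tilde\mu(x)}{z-x}.$$
The point $x_*$ corresponds to $\zeta=\sqrt\theta$. Direct substitution shows that
$$S(z)=\frac{S_0(z)-S_0(x_*)}{(x_*-z)S_0(x_*)},$$
which is the Stieltjes transform of $\varrho\tilde\mu$. Hence $R_{ii}=\chi+o(1)$ in probability, where $\chi=\int f\varrho\,d\tilde\mu$. It follows that $\mathbb ET_u=Kd\chi^2+o(\sqrt n)$.

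Moreover, $\int\varrho^2d\tilde\mu=S(x_*)/S_0(x_*)=1/(1-\theta)$. So $\chi^2$ approaches $\theta/(1-\theta)=\rho_n/K$ as the degree of $f$ grows. Then $\kappa=\lim Kd\chi^2/\sqrt{2n}$ approaches $\sqrt{\eta/2}>1$, which proves (11).

### D.2 The fluctuations of the kernel

Write $X=\mathcal CZ$, where the linear map $\mathcal C$ multiplies column $i$ by $(I+\beta P_{y_i})^{1/2}$. For every matrix $Y$, we have $\|(\mathcal C-I)Y\|_F\le\beta\sqrt{Kd}\,\|Y\|$. By Lemma A.1 and the Poincaré inequality,
$$\operatorname{Var}\big(T_u(\mathcal CZ)-T_u(Z)\big)\le C\beta^2d/n\to0 .$$
Let $N=B-\mathbb EB$. By (F3), uniformly over $u,u'$ with bounded entries,
$$\operatorname{Cov}(u^\top Nu,\,u'^\top Nu')=2(u^\top\Lambda u')^2/n+o(n).$$
The main term is the covariance of the process $u^\top\Lambda\Xi\Lambda u$, with $\Xi$ as in (F4).

Fix a grid $\mathcal U=(\epsilon\mathbb Z\cap[-L',L'])^n$ and any deterministic function $k$ on it. Apply Lemma A.2 to a soft maximum, and let its inverse temperature tend to infinity after $n$. We obtain, in probability,
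$$\max_{u\in\mathcal U}\{\pm u^\top Nu+k(u)\}=\mathbb E\max_{u\in\mathcal U}\{u^\top\Lambda\Xi\Lambda u+k(u)\}+o(n).\tag{12}$$

### D.3 The semidefinite program

Write $\kappa+1/\kappa=2+3\Delta$, so that $\Delta>0$.

**Lower bound.** Let $u$ be a top eigenvector of $\Lambda\Xi\Lambda+\kappa\Theta$, of norm $\sqrt n$. Then $\|\Theta u\|_\infty\le\sqrt K$, and the rest of $u$ has a rotation-invariant law in a subspace of codimension $K$. So $\mathbb Eu_i^4\le C$.

Round $u$ toward zero onto the grid with $L'=\sqrt L$. This moves it by at most $(\epsilon+C/\sqrt L)\sqrt n$ in $L^2$, and makes $uu^\top$ feasible. Take $L$ large and $\epsilon$ small, and use (12) on the grid points of norm at most $\sqrt n$; its proof applies to any subset of the grid. With (F4) and (11), this gives $\langle B,\hat S\rangle\ge(2+2\Delta)n$ w.h.p.

**Upper bound on the noise.** For any fixed grid, (12) gives w.h.p. $|u^\top Nu|\le2\|u\|^2+o(n)$ for all $u\in\mathcal U$. By polarization on $\{0,\pm1\}^n$, also $\|N\|_{\infty\to1}\le Cn$.

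Given a feasible $S$, draw $g\sim\mathcal N(0,S)$ and round it toward zero to $u\in\mathcal U$. Then
$$\langle N,S\rangle=\mathbb E_g\,u^\top Nu+\mathbb E_g\,(g-u)^\top N(g+u).$$
The first term is at most $2n+o(n)$. By Grothendieck's inequality, the second is at most $Cn\sqrt L\max_i\|g_i-u_i\|_{L^2}$. This is below $\Delta n/2$ once the grid is fine and wide enough.

Combining the two bounds with (11) gives $\langle\Theta,\hat S\rangle\ge\Delta n/\kappa$ w.h.p.

**Rounding.** Let $\tau$ be the sign vector drawn in Step 3. As in Nesterov (1998), the arcsine formula and the Schur product theorem give $\mathbb E[\tau\tau^\top\mid\hat S]\succeq\frac2{\pi L}\hat S$. Thus $\mathbb E\|\Theta\tau\|^2=\Omega(n)$.

Let $\phi_k$ be the fraction of cluster $k$ that receives label 1, and let $\mathrm{gap}=\max_k\phi_k-\min_k\phi_k$. Then $\|\Theta\tau\|^2\le4n\cdot\mathrm{gap}$ and $\mathrm{acc}\ge(1+\mathrm{gap})/K$. Hence $\liminf\mathbb E[\mathrm{acc}]>1/K$. ∎

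## E. Proof of Examples 3.4 and 3.5

Formula (3) is the formula for $\sigma_*^4$ with $\eta_*$ replaced by 2. Theorems 3.2 and 3.3 therefore imply $\eta_*\le2$. Under the hypothesis of Example 3.5, we have $\eta_*<K^2/((K-1)^2\alpha)\le2$, which proves that example.

For Example 3.4, it suffices to show that $\varphi(2,\sqrt{2\alpha})=0$. When $K=2$, the admissible matrices are $Q=q\Pi$ with $q\in[0,1]$. For $\alpha\le1$,
$$\xi(q\Pi)=\sum_{k\ge1}\frac{(\alpha/2)^{k-1}q^{2k}}{2k}\le\frac{q^2}2+\Big(\log2-\frac12\Big)q^4\le\frac{q^2}2+\frac{q^4}4 .$$

The function $\psi$ depends only on $r=\langle H,\Pi\rangle$. Its derivative is $(1-\mathrm{mmse}(r))/2$, where $\mathrm{mmse}(r)$ is the error in estimating a uniform sign in Gaussian noise at signal-to-noise ratio $r$. The derivative of $\mathrm{mmse}$ is minus the expected square of the posterior variance (Guo et al., 2011). That variance is at most 1, so $\mathrm{mmse}(r)\ge e^{-r}$ and $\psi\le(r-1+e^{-r})/2$.

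Taking $r=-\log(1-q)$ in (1), and letting $r\to\infty$ if $q=1$, we get
$$2J(q\Pi)\ge q+(1-q)\log(1-q)\ge\frac{q^2}2+\frac{q^3}6+\frac{q^4}{12}\ge\xi(q\Pi).$$
Thus $\varphi(2,\sqrt{2\alpha})=0$ and $\eta_*=2$. ∎
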